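# Nonlinear reconciliation: Error reduction theorems for all polynomial constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciling forecasts to $m$ linear constraints lowers the expected squared error by $m\sigma^2$ when the errors are isotropic with variance $\sigma^2$. For nonlinear constraints, the available guarantees require convexity or a favourable position of the forecast. This paper removes both requirements for polynomial constraints under Gaussian errors. For any $m$ independent constraints of degree at most $k$, we construct an explicit rule that lowers the expected squared error by at least $2m\sigma^2/(5k^2)$ at every true point. The constant does not depend on the number of series, the curvature or the noise level, and it is optimal within a factor $5/2$ over varieties of degree $k^m$. The output of the rule need not lie on the manifold, and we prove that this is unavoidable. On compact sets, the same gain is attained by the mean of a coherent predictive distribution. For $m\ge3$, a variant lowers the expected error wherever the mean of the forecast lies. We also find the sharp dimension threshold above which orthogonal projection onto a low-degree variety lowers the error. The proofs rest on a sharp volume bound for complex varieties in ellipsoids.

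## 1 Introduction

Forecasts of related signals are often produced separately, and so violate identities that the signals satisfy. Reconciliation uses these identities to correct the forecasts. Many of the identities met in practice are polynomial: a rate times a population is a count, and power flows are quadratic in the rectangular components of the voltages. This paper asks whether such constraints can always be used to improve accuracy, and by how much. The answer is that a constraint of degree $k$ is always worth a fraction of order $k^{-2}$ of a linear one.

### 1.1 Linear reconciliation

Linear reconciliation is a projection onto a subspace (Hyndman et al., 2011; Wickramasuriya et al., 2019). Panagiotelis et al. (2021) showed that orthogonal projection never increases the error. With $m$ constraints and error covariance $\sigma^2I$, the expected gain is exactly $m\sigma^2$. This is our benchmark.

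### 1.2 Non-linear reconciliation

Nespoli et al. (2025) proved that projection reduces the error when the constraints bound convex sets and the forecast lies on the appropriate side of them. For other manifolds they estimate the probability of a reduction by simulation. Girolimetto et al. (2025) give convexity conditions and a ball of outcomes for which projection helps. Biswas et al. (2026) extend projection and conditioning to predictive distributions and report empirical gains. None of these works guarantees an expected gain for a general non-convex system.

In decision theory, Hartigan (2004) showed that the uniform prior on a convex set improves the risk of a Gaussian observation. Shrinkage rules are known for convex targets (Kuriki and Takemura, 2000) and for finite families of subspaces (George, 1986). Hansen (2016) treats smooth nonlinear restrictions in a local asymptotic regime, where the manifold becomes flat. The MMSE dimension of Wu and Verdú (2011) is also a small-noise limit.

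The difficulty is to obtain a gain that is uniform. A Gaussian error in $\mathbb R^n$ has length about $\sigma\sqrt n$. Over that distance, curvature can carry the forecast much farther than $\sigma\sqrt m$ from the manifold. We cancel this effect with imaginary noise, since $\mathbb Ef(z+Z+iZ')=f(z)$ for every polynomial $f$ and independent standard Gaussian vectors $Z,Z'$. This step is motivated by Klartag (2018), who showed that complex Gaussian noise stays as close to a complex manifold as it does to a subspace.

### 1.3 Contributions

1. Theorem 1 gives a rule with gain at least $2m\sigma^2/(5k^2)$, in every codimension. It covers correlated errors and weighted losses. Corollary 1 transfers the gain to reconciliation via conditioning.
2. Theorem 2 gives, for $m\ge3$, a positive gain at every mean in $\mathbb R^n$, with gain at least $m\sigma^2/(5k^2)$ on the manifold.
3. Theorem 3 treats orthogonal projection under all spherically symmetric errors. For varieties of low degree, the sharp threshold is three constraints per free variable.
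4. Theorem 4 shows that the order $m/k^2$ is optimal, and that rules valued in the manifold cannot guarantee any gain.

## 2 Nonlinear reconciliation problem

The signals take values in a nonempty closed set $M\subset\mathbb R^n$.

**Definition 1: Constraints of type $(m,k)$.** *Let $1\le m\le n$ and $k\ge1$. The set $M$ has type $(m,k)$ if it is contained in a complex algebraic set $V\subset\mathbb C^n$ of pure dimension $d=n-m$ and degree at most $D=k^m$.*

Suppose that $f_1,\dots,f_m$ are polynomials vanishing on $M$, with Jacobian of rank $m$ on $M$. Take for $V$ the union of the $d$-dimensional components of their complex zero set. Bézout's inequality (Heintz, 1983) gives $\deg V\le\prod_i\deg f_i$. Hence $M$ has type $(m,k)$ with $k$ the geometric mean of the degrees. Systems of sums, products and ratios have $k\le2$. The definition also allows singular points and additional inequality constraints.

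Let the base forecast be $\hat z\sim\mathcal N(\theta,\Sigma)$, with $\Sigma\succ0$ known. Let $\|y\|_W^2=y^\top Wy$, with $W\succ0$. A *rule* is a Borel map $\mathscr S:\mathbb R^n\to\mathbb R^n$, and its *gain* is
$$G(\mathscr S,\theta)=\mathbb E\|\hat z-\theta\|_W^2-\mathbb E\|\mathscr S(\hat z)-\theta\|_W^2 .$$
This model covers two situations.

- The forecast is the true point plus an error. Then $\theta=z\in M$.
- The target $z\in M$ is random, square integrable and independent of $\hat z$, with $\mathbb Ez=\theta$. Then $G$ equals the reduction in expected squared error against $z$, and $\theta$ usually lies off $M$.

We write
$$\lambda=\lambda_{\min}(\Sigma^{1/2}W\Sigma^{1/2}),\qquad \rho(\theta)=\min_{z\in M}\|\theta-z\|_{\Sigma^{-1}} .$$
For $\Sigma=\sigma^2I$ and $W=I$ we have $\lambda=\sigma^2$.

**Whitening.** The map $\Sigma^{-1/2}$ preserves the type of $M$. It turns the forecast into $\theta+Z$ with $Z\sim\mathcal N(0,I)$, and the loss into $\lambda\|\cdot\|_B^2$, where $B=\lambda^{-1}\Sigma^{1/2}W\Sigma^{1/2}\succeq I$. We construct our rules in these coordinates and restore the factor $\lambda$ in the theorems.

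## 3 Error reduction theorems

### 3.1 Gaussian integrals over the complex variety

Integrals over $V$ are taken with respect to $2d$-dimensional volume. We need an upper and a lower estimate, which are proved in Appendices A.1 and A.2.

**Lemma 1: Volume in ellipsoids.** *For $x\in\mathbb R^n$ and $\alpha,\beta>0$,*
$$\operatorname{vol}\Big\{v\in V:\frac{|\operatorname{Re}v-x|^2}{\alpha^2}+\frac{|\operatorname{Im}v|^2}{\beta^2}<1\Big\}\le D\,\frac{(\pi\alpha\beta)^d}{d!}.$$
*Consequently, for $a,b>0$,*
$$\int_V\exp\Big(-\frac{|\operatorname{Re}v-x|^2}{2a}-\frac{|\operatorname{Im}v|^2}{2b}\Big)\,dv\le D\,(2\pi\sqrt{ab})^d. \tag{1}$$

Equality holds, with $D=1$, for complexified real affine subspaces through $x$. The case $\alpha=\beta$ is classical. The exact constant is essential here, because a loss of $C^d$ would destroy the gain when $d\gg m$.

**Lemma 2: Gaussian area.** *For $s>0$ and $w\in\mathbb C^n=\mathbb R^{2n}$, let $\Theta_s(w)=(2\pi s)^{-d}\int_Ve^{-|w-v|^2/2s}\,dv$. Then*
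$$\Theta_s(w)\ge e^{-\operatorname{dist}(w,V)^2/2s},\qquad \Delta\log\Theta_s\ge-\frac{2m}{s}. \tag{2}$$

The first inequality is known (Brendle and Hung, 2017; Klartag, 2018). The second has the form of the inequality of Li and Yau (1986), with the codimension in place of the dimension.

Our rules are built from the functions
$$p_a(x)=\frac{a^{-n/2}}{(2\pi\sqrt3)^d}\int_V\exp\Big(-\frac{|x-\operatorname{Re}v|^2}{2a}-\frac{|\operatorname{Im}v|^2}{6}\Big)\,dv,\qquad x\in\mathbb R^n .$$
Each $p_a$ is the convolution of the $\mathcal N(0,aI)$ density with one fixed measure on $\mathbb R^n$. Let $Q_t$ denote convolution with $\mathcal N(0,tB)$.

**Lemma 3: Bounds on $p_2$.** *For all $t>0$ and $\theta\in\mathbb R^n$,*
$$\sup Q_tp_2\le\Big(\frac{k^2}{t}\Big)^{m/2},\qquad \mathbb E\log p_2(\theta+Z)\ge-\frac m2\log\frac{4e}{3}-\frac{\rho(\theta)^2}{4}. \tag{3}$$

*Proof.* By (1), $p_a\le Da^{-m/2}$. Since $B\succeq I$, the function $Q_tp_2$ is the convolution of $p_{2+t}$ with the probability measure $\mathcal N(0,t(B-I))$. This gives the first bound.

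By (2), the function $w\mapsto\log\Theta_2(w)+\frac{m}{4n}|w-\theta|^2$ is subharmonic on $\mathbb R^{2n}$. By (1) and (2), it grows at most quadratically. Let $Z'$ be an independent copy of $Z$. The mean value inequality and $M\subset V$ give
$$\mathbb E\log\Theta_2(\theta+Z+iZ')\ge\log\Theta_2(\theta)-\frac m2\ge-\frac{\rho(\theta)^2}4-\frac m2 .$$
From $\mathbb Ee^{-|Z'-y|^2/4}=(2/3)^{n/2}e^{-|y|^2/6}$ we obtain
$$\mathbb E\,\Theta_2(x+iZ')=(4/3)^{m/2}p_2(x).$$
Jensen's inequality in $Z'$ now gives the second bound. ∎

### 3.2 Polynomial constraints of any codimension

Lemma 3 says that $p_2$ is large at a typical forecast and becomes uniformly small under the heat flow. The next lemma turns this decay into a gain. It combines the risk identity of Stein (1981) with a time average, in the spirit of Davies and Simon (1984).

**Lemma 4: From heat decay to gain.** *Let $U$ be a bounded function that is the convolution of the $\mathcal N(0,2I)$ density with a nonzero positive measure. For $T>0$ define*
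$$\mathscr S_{U,T}(x)=x+\frac2T\int_0^T\nabla\log Q_tU(x)\,dt. \tag{4}$$
*Then, for the loss $\|\cdot\|_B^2$ and every $\theta$,*
$$G(\mathscr S_{U,T},\theta)\ge\frac8T\,\mathbb E\log\frac{U(\theta+Z)}{Q_TU(\theta+Z)} .$$

*Proof.* Put $u_t=\log Q_tU$ and $\bar u=T^{-1}\int_0^Tu_t\,dt$. Since $U$ is bounded, the mixing measure has uniformly bounded mass on unit balls. Hence $u_t(x)$ is smooth on $[0,T]\times\mathbb R^n$, and $-C(1+|x|^2)\le u_t\le C$ there for some $C$.

A Gaussian mixture with component covariance $2I+tB$ satisfies $\nabla^2u_t\succeq-(2I+tB)^{-1}\succeq-I/2$. Evaluating $u_t$ at $x+2\nabla u_t(x)$ then gives $|\nabla u_t|^2\le C-u_t$. So $\nabla\bar u$ grows at most linearly.

The heat equation reads $2\partial_tu_t=\operatorname{tr}(B\nabla^2u_t)+\|\nabla u_t\|_B^2$. Averaging over $t$ and using convexity of the squared norm,
$$\operatorname{tr}(B\nabla^2\bar u)+\|\nabla\bar u\|_B^2\le\frac2T(u_T-u_0). \tag{5}$$
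Together with $\nabla^2\bar u\succeq-I/2$, this shows that $\nabla^2\bar u$ grows at most quadratically. Gaussian integration by parts is therefore valid, and gives
$$\mathbb E\|Z+2\nabla\bar u(\theta+Z)\|_B^2-\operatorname{tr}B=4\,\mathbb E\big[\operatorname{tr}(B\nabla^2\bar u)+\|\nabla\bar u\|_B^2\big](\theta+Z).$$
The left side is $-G$, so (5) proves the claim. ∎

**Theorem 1: Error reduction for polynomial constraints.** *Let $M$ have type $(m,k)$. Let $\mathscr S$ be the rule (4) with $U=p_2$ and $T=4e^2k^2/3$. Then, for every $\theta\in\mathbb R^n$,*
$$G(\mathscr S,\theta)\ge\frac{3\lambda}{e^2k^2}\Big(m-\frac{\rho(\theta)^2}{2}\Big).$$
*In particular,*
$$G(\mathscr S,z)\ge\frac{2\lambda m}{5k^2}\qquad\text{for every }z\in M .$$

*Proof.* The first bound in (3) gives $\log Q_Tp_2\le-\frac m2\log\frac{4e^2}3$. Subtracting this from the second bound,
$$\mathbb E\log\frac{p_2}{Q_Tp_2}(\theta+Z)\ge\frac m2-\frac{\rho(\theta)^2}4 .$$
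Apply Lemma 4, and note that $3/e^2>2/5$. ∎

When $W=\Sigma^{-1}$, the rule is
$$\mathscr S(x)=x+\frac2T\int_2^{2+T}\frac{\bar v_a(x)-x}{a}\,da .$$
Here $\bar v_a(x)$ is the mean of $\operatorname{Re}v$ over $V$, weighted by the integrand of $p_a(x)$. The forecast thus moves towards conditional means computed on the complex variety, at a range of inflated variances.

### 3.3 Coherent predictive distributions

Reconciliation via conditioning restricts the base density to $M$, which requires a reference measure on $M$. A suitable choice of that measure inherits the gain of Theorem 1. The argument is the least favourable prior argument of Wald (1950).

**Corollary 1: Reconciliation via conditioning.** *Let $M$ be compact and of type $(m,k)$. There is a probability measure $\mu$ on $M$, depending only on $M$, $\Sigma$ and $W$, such that the mean of the coherent distribution*
$$\tilde\nu(dz)\propto\exp\big(-\tfrac12\|z-\hat z\|_{\Sigma^{-1}}^2\big)\,\mu(dz)$$
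*has gain at least $2\lambda m/(5k^2)$ at every point of $M$.*

*Proof.* Let $R(\mathscr S,z)=\operatorname{tr}(W\Sigma)-G(\mathscr S,z)$ be the risk. Let $\mathscr S_\mu$ be the mean of $\tilde\nu$, which is the Bayes rule for the prior $\mu$, and let $r(\mu)$ be its Bayes risk. By Theorem 1, $r(\mu)\le\operatorname{tr}(W\Sigma)-2\lambda m/(5k^2)$ for every $\mu$.

The function $r$ is the infimum of $\int R(\mathscr S,z)\,d\mu$ over bounded rules, whose risks are continuous. It is therefore weakly upper semicontinuous and has a maximizer $\mu$. For $z\in M$ and $\mu_t=(1-t)\mu+t\delta_z$,
$$r(\mu)\ge r(\mu_t)\ge(1-t)\,r(\mu)+t\,R(\mathscr S_{\mu_t},z).$$
Thus $R(\mathscr S_{\mu_t},z)\le r(\mu)$. As $t\downarrow0$, bounded convergence gives $R(\mathscr S_\mu,z)\le r(\mu)$. ∎

### 3.4 Forecasts centred off the manifold

Example 1 of Nespoli et al. (2025) shows that the mean of a target on a parabola lies on the side where their conditions fail. With three or more constraints, the position of the mean is no obstacle.

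**Theorem 2: Error reduction at every mean.** *Let $M$ have type $(m,k)$ with $m\ge3$, and let $\zeta$ be the Riemann zeta function. Let $\mathscr S^*$ be the rule (4) with*
$$T=\tfrac43e^2k^2\zeta(m/2)^{2/m},\qquad U=\sum_{j\ge0}Q_{jT}p_2 .$$
*Then, for every $\theta\in\mathbb R^n$,*
$$G(\mathscr S^*,\theta)\ge\frac{2\lambda}{5k^2}\log\Big(1+e^{m/2-\rho(\theta)^2/4}\Big)>0 .$$
*On $M$ the gain is at least $\lambda m/(5k^2)$.*

*Proof.* By (3),
$$Q_TU=\sum_{j\ge1}Q_{jT}p_2\le\zeta(m/2)\Big(\frac{k^2}T\Big)^{m/2}=\Big(\frac3{4e^2}\Big)^{m/2}=:c .$$
So $U=p_2+Q_TU$ is bounded, Lemma 4 applies, and $U/Q_TU\ge1+p_2/c$.

Again by (3), $\mathbb E\log(p_2(\theta+Z)/c)\ge m/2-\rho(\theta)^2/4$. The function $y\mapsto\log(1+e^y)$ is convex and increasing, so Jensen's inequality gives the stated bound with prefactor $8\lambda/T$. Finally $\zeta(m/2)^{2/m}\le\zeta(3/2)^{2/3}<2$, so $8/T>2/(5k^2)$. ∎

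Both rules may be followed by the $W$-orthogonal projection onto the closed convex hull of $M$. This cannot lower the gain in either situation of Section 2. For compact $M$, the output is then the mean of a distribution on $M$.

### 3.5 Orthogonal projection

Lemmas 1 and 2 also control the distance from a Gaussian vector to $M$.

**Lemma 5: Gaussian tube bound.** *If $M$ has type $(m,k)$, then for every $\tau>0$,*
$$\mathbb E\exp\big(-\tfrac\tau2\operatorname{dist}(Z,M)^2\big)\le D(1+\tau)^{-m/2}.$$

*Proof.* Put $s=1/\tau$. By (2), the left side is at most
$$\mathbb E\,\Theta_s(Z)=(2\pi s)^{-d}\Big(\frac s{s+1}\Big)^{n/2}\int_V\exp\Big(-\frac{|\operatorname{Re}v|^2}{2(s+1)}-\frac{|\operatorname{Im}v|^2}{2s}\Big)dv .$$
By (1), this is at most $D\,(s/(s+1))^{m/2}$. ∎

The tube bounds of Lotz (2015) and Basu and Lerario (2021), stated for balls, involve the ambient dimension. Lemma 5 does not. For hypersurfaces, its limit $\tau\to\infty$ corresponds to the Gaussian surface area bound of Kane (2011).

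**Theorem 3: Projection under spherically symmetric errors.** *Let $M$ have type $(m,k)$, with $n\ge2$, and let $z\in M$. Let $\hat z=z+\varepsilon$, where $\varepsilon$ is spherically symmetric and almost surely nonzero. Let $\tilde z$ be a Euclidean nearest point of $M$ to $\hat z$.*

**I – Expected error.**
$$\mathbb E|\tilde z-z|^2\le\frac{4\big(d+2\sqrt{m\log D}\big)}{n-1}\,\mathbb E|\varepsilon|^2 .$$

**II – Probability of reduction.** *If $q:=(\sqrt{3n}+4)^2/(4m)<1$, then*
$$\mathbb P\big(|\tilde z-z|<|\hat z-z|\big)\ge1-2D\,(qe^{1-q})^{m/2}.$$

*Proof.* Translate so that $z=0$. The function
$$H(x)=|x|^2-\operatorname{dist}(x,M)^2=\sup_{v\in M}\big(2\langle x,v\rangle-|v|^2\big)$$
is convex. From $|\tilde z-\varepsilon|\le|\varepsilon|$ we get $|\tilde z|^2\le2\langle\varepsilon,\tilde z\rangle$, and hence
$$|\tilde z|^2\le4\langle\varepsilon,\tilde z\rangle-|\tilde z|^2\le H(2\varepsilon). \tag{6}$$
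Condition on $|\varepsilon|=r$. Write $\varepsilon=r\omega$ and $Z=|Z|\omega$, with $\omega$ uniform on the sphere and independent of $|Z|$. Dilations preserve the type of $M$, so we may choose $r$ freely.

**I.** Lemma 5 and Jensen's inequality give
$$\mathbb E\operatorname{dist}(Z,M)^2\ge\frac{m\log(1+\tau)-2\log D}{\tau}\ge m-\frac{m\tau}2-\frac{2\log D}\tau .$$
Optimizing over $\tau$ yields $\mathbb EH(Z)\le d+2\sqrt{m\log D}$. Choose $2r=\mathbb E|Z|$. Convexity gives $\mathbb EH(2\varepsilon)\le\mathbb EH(Z)$, and $\operatorname{Var}|Z|\le1$ gives $4r^2\ge n-1$. Now apply (6).

**II.** Choose $2r=\sqrt n$. If $|\tilde z|\ge r$, then (6) gives $\operatorname{dist}(\sqrt n\,\omega,M)\le\sqrt{3n}/2$. Since $\mathbb E(|Z|-\sqrt n)^2\le2$, the independent event $\big||Z|-\sqrt n\big|\le2$ has probability at least $1/2$. When both events occur, $\operatorname{dist}(Z,M)^2\le qm$. By Markov's inequality and Lemma 5 with $1+\tau=1/q$, this has probability at most $D(qe^{1-q})^{m/2}$. ∎

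Fix $\eta>0$. If $n\ge(4+\eta)d$ and $\log D=o(n)$, then for large $n$ projection lowers the error, both in expectation and with probability exponentially close to one. The constant $4$ is sharp.

**Example 1: Two concentric spheres.** Let $M\subset\mathbb R^{d+1}\times\{0\}\subset\mathbb R^n$ consist of two concentric spheres with radii $1$ and $2c\sqrt d$, where $0<c<1$. Here $D=4$. Put $z$ on the inner sphere and take $\varepsilon\sim\mathcal N(0,I)$. As $d\to\infty$, the forecast is projected onto the outer sphere with probability tending to one. Hence $\mathbb E|\tilde z-z|^2\ge(4c^2-o(1))d$. For $c$ close to $1$ and $d$ large, projection therefore increases the expected error whenever $n\le(4-\eta)d$. For $n=d+1$ it nearly quadruples the error, while the rule of Theorem 1 lowers it.

## 4 Note on optimality and coherent point forecasts

**Theorem 4: Limits of reconciliation.** *Let $\Sigma=W=I$.*

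**I – The constant.** *Fix $k>1$ and $\eta>0$. For all large $m$ and all $n\ge m$, there is a manifold $M$ of type $(m,k)$ on which every rule satisfies*
$$\inf_{z\in M}G(\mathscr S,z)\le(1+\eta)\frac m{k^2}.$$

**II – The degree of the equations.** *For all $1\le m\le n$ and all integers $k\ge3$, there is a regular zero set $M$ of $m$ polynomials of degree at most $k$ on which every rule satisfies $\inf_{z\in M}G(\mathscr S,z)\le Cm\,k^{-2}\log k$. The constant $C$ is absolute.*

**III – Coherent point forecasts.** *For every $n$, there is a smooth algebraic hypersurface $M\subset\mathbb R^n$ such that every rule with values in $M$ has negative gain at some point of $M$.*

The proof is in Appendix A.3. All three examples are unions of parallel affine subspaces. By part I, the best constant in Theorem 1 lies between $3/e^2$ and $1$. By part III, a general guarantee can require a coherent predictive distribution, as Corollary 1 does, but cannot require a coherent point forecast.

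## 5 Conclusions

Under Gaussian errors, polynomial constraints can always be used to lower the expected squared error. The guaranteed gain is a fraction of order $k^{-2}$ of the linear gain, whatever the curvature, the noise level or the number of series. For sums, products and ratios under isotropic errors, the fraction exceeds one tenth. Orthogonal projection has no such general guarantee, but it has one in high codimension and low degree.

### 5.1 Future research directions

Theorems 1 and 2 assume Gaussian errors with known covariance. Their rules require integration over $V$, and we have neither bounded the cost of this step nor tested it numerically. Efficient algorithms and estimated covariances are the natural next problems. We conjecture that the gain in Theorem 1 can be raised to $\lambda m/k^2$ on $M$, which would recover the linear gain exactly at $k=1$.

## A Appendix

Put $dd^c=\frac i{2\pi}\partial\bar\partial$. We use three classical facts about an algebraic set $V$ of pure dimension $d$ (Chirka, 1989, §§13–15; Federer, 1969, §5.4.19).

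- **(F1)** Stokes' theorem holds on $V$ for smooth compactly supported forms.
- **(F2)** On $V$, the form $(dd^c|v|^2)^d$ is $d!/\pi^d$ times the volume form. Moreover, $\int_V(dd^c\log(1+|v|^2))^d=\deg V$.
- **(F3)** $V$ has density at least one at each of its points. It is also stationary: the tangential divergence of a smooth compactly supported vector field integrates to zero over $V$.

### A.1 Proof of Lemma 1

For $d=0$, the set $V$ has at most $D$ points, so assume $d\ge1$. Translate the centre to the origin. Multiplication by $i$ exchanges $\alpha$ and $\beta$, and the case $\alpha=\beta$ follows by a limit. So we may assume $\alpha>\beta$. After a dilation, $\alpha=\cosh r_0$ and $\beta=\sinh r_0$ with $r_0>0$. Call the open ellipsoid $E$.

We construct a plurisubharmonic function that is quadratic on $E$ and grows logarithmically. In one variable it is, up to normalization, the potential of the uniform measure on an ellipse. The same ellipsoids occur in the elliptic Ginibre ensemble (Akemann et al., 2023). Write $v=x+iy$ and set
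$$\Phi(v,r)=2r+2(1-\tanh r)|x|^2+2(\coth r-1)|y|^2,\qquad\psi(v)=\inf_{r>r_0}\Phi(v,r)\ge0 .$$

*Plurisubharmonicity.* Let $r=\operatorname{Re}w$, $\kappa=\sinh r\cosh r$ and $\xi=x/\cosh^2r+iy/\sinh^2r$. Differentiation gives
$$\Phi_{v_j\bar v_l}=\delta_{jl}/\kappa,\qquad\Phi_{v_j\bar w}=-\bar\xi_j,\qquad\Phi_{w\bar w}=\kappa|\xi|^2 .$$
The Levi form in the direction $(v',w')$ is therefore $|v'-\kappa w'\xi|^2/\kappa\ge0$. The minimum principle of Kiselman (1978) states that if a plurisubharmonic function on $\mathbb C^n\times\{\operatorname{Re}w>r_0\}$ is independent of $\operatorname{Im}w$, then its infimum over $w$ is plurisubharmonic. So $\psi$ is plurisubharmonic.

*Behaviour on $E$.* For $v\in E$ and $r\ge r_0$,
$$\partial_r\Phi=2\big(1-|x|^2/\cosh^2r-|y|^2/\sinh^2r\big)>0 .$$
Thus on $E$ we have $\psi=\Phi(\cdot,r_0)$ and $dd^c\psi=(\alpha\beta)^{-1}dd^c|v|^2$.

*Growth.* Choose $r$ with $e^{2r}=e^{2r_0}(2+|v|^2)$. Then $1-\tanh r\le\coth r-1\le2/(1+|v|^2)$. Hence $\psi\le\log(2+|v|^2)+2r_0+4$.

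Now fix a compact set $K\subset E$ and $\eta>0$. Mollifying $\psi$ at a small scale preserves plurisubharmonicity, the growth bound up to a constant, and $dd^c\psi$ near $K$. Let $\tilde\psi$ be a regularized maximum of the mollified function and $(1+\eta)\log(1+|v|^2)-C$. For large $C$, this smooth plurisubharmonic function equals the first function near $K$ and the second outside a compact set. Positivity of $(dd^c\tilde\psi)^d$, (F1) and (F2) give
$$\frac{d!\,\operatorname{vol}(V\cap K)}{(\pi\alpha\beta)^d}\le\int_V(dd^c\tilde\psi)^d=(1+\eta)^d\deg V .$$
Letting $\eta\downarrow0$ and $K\uparrow E$ proves the volume bound.

The integrand in (1) exceeds $e^{-t}$ exactly on the ellipsoid with $\alpha^2=2at$ and $\beta^2=2bt$. The integral is therefore at most
$$\int_0^\infty e^{-t}\,D\,\frac{(2\pi t\sqrt{ab})^d}{d!}\,dt=D(2\pi\sqrt{ab})^d. \qquad ∎$$

### A.2 Proof of Lemma 2

We use a weighted form of the monotonicity formula of Huisken (1990). Fix $w,c\in\mathbb C^n$. With the real inner product, put
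$$F(v)=e^{\langle w-c,\,v-c\rangle/s},\qquad K_t(v)=(2\pi t)^{-d}e^{-|v-c|^2/2t},\qquad A(t)=\int_VFK_t\,dv .$$
Expanding $|w-v|^2$ gives $\Theta_s(w)=e^{-|w-c|^2/2s}A(s)$.

Let $\Delta_V$ be the trace of the ambient Hessian over the tangent space of $V$. Then
$$\partial_tK_t=\Big(\frac{|v-c|^2}{2t^2}-\frac dt\Big)K_t\ge\Big(\frac{|(v-c)^{\mathrm{tan}}|^2}{2t^2}-\frac dt\Big)K_t=\tfrac12\Delta_VK_t .$$
Apply (F3) to the field $F\nabla K_t-K_t\nabla F$. A cutoff justifies this, because the field has Gaussian decay and $V$ has polynomial volume growth by Lemma 1. Since $F$ is convex,
$$A'(t)\ge\tfrac12\int_VF\,\Delta_VK_t=\tfrac12\int_VK_t\,\Delta_VF\ge0 .$$

First let $c$ be a point of $V$ nearest to $w$. The density bound in (F3) gives $A(0+)\ge F(c)=1$. Hence $A(s)\ge1$, which is the first inequality in (2).

Next let $Y$ be a random point of $V$ with density proportional to $e^{-|w-v|^2/2s}$. For any $c$, this density is proportional to $FK_s$, so $A'(s)\ge0$ says that $\mathbb E|Y-c|^2\ge2ds$. Taking $c=\mathbb EY$, we find
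$$\Delta\log\Theta_s(w)=-\frac{2n}s+\frac{\mathbb E|Y-\mathbb EY|^2}{s^2}\ge-\frac{2m}s. \qquad ∎$$

### A.3 Proof of Theorem 4

Let $\varphi_t$ be the $\mathcal N(0,tI)$ density, and put $\varphi=\varphi_1$. For a probability density $g$, let $J(g)=\int|\nabla g|^2/g$ be its Fisher information and $\mathcal H(g)$ its entropy.

Each example has the form $M=F\times\mathbb R^d$, with $F\subset\mathbb R^m$ finite. A prior $\nu$ on $F$ has Bayes risk $m-J(\nu*\varphi)$ (Brown, 1971). The independent prior $\mathcal N(0,tI_d)$ on the free coordinates adds $dt/(t+1)$. Letting $t\to\infty$, every rule satisfies
$$\inf_{z\in M}G(\mathscr S,z)\le J(\nu*\varphi). \tag{7}$$

**I.** We use the random coding argument of channel resolvability (Hayashi, 2006). Fix $1<K<k^2$, and then $0<s<1$ with $K/s<k^2$. Draw $N=\lfloor k^m\rfloor$ independent points $\theta_j\sim\mathcal N(0,(K-s)I_m)$. Let $\nu$ be their empirical measure and put $g_t=\nu*\varphi_t$. The resulting set $M$ has type $(m,k)$.

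Put $Y=\theta_1+\sqrt s\,Z$ and $\iota=\log\big(\varphi_s(Y-\theta_1)/\varphi_K(Y)\big)$. By symmetry, and by Jensen's inequality in $\theta_2,\dots,\theta_N$,
$$\mathbb E\,\mathrm{KL}(g_s\|\varphi_K)=\mathbb E\log\frac{\sum_j\varphi_s(Y-\theta_j)}{N\varphi_K(Y)}\le\mathbb E\log\big(1+e^{\iota}/N\big).$$
The variable $\iota$ is a sum of $m$ i.i.d. terms with finite variance and mean $\frac12\log(K/s)<\log k$. The right side is therefore at most $\log2+\mathbb E(\iota-\log N)_+=O(\sqrt m)$. Since $\mathbb Eg_t=\varphi_{K-s+t}$, it follows that
$$\mathbb E\,\mathcal H(g_s)\ge\tfrac m2\log(2\pi eK)-O(\sqrt m),\qquad\mathbb E\,\mathcal H(g_1)\le\tfrac m2\log\big(2\pi e(K+1-s)\big).$$
De Bruijn's identity gives $\frac d{dt}\mathcal H(g_t)=\frac12J(g_t)$, and $J(g_t)$ is nonincreasing in $t$ (Stam, 1959). Hence
$$\mathbb EJ(g_1)\le\frac{2\,\mathbb E[\mathcal H(g_1)-\mathcal H(g_s)]}{1-s}\le\frac mK+O(\sqrt m).$$
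Some realization of the points obeys this bound. Take $K$ close to $k^2$ and apply (7).

**II.** Fisher information is additive over products. By (7), it suffices to find a prior on at most $k$ real points with $J(\nu*\varphi)\le Ck^{-2}\log k$. Put $h=(\log k)^{-1/2}$, $L=\lceil k/2\rceil h$ and $\chi(y)=(L-|y|)_+$. Define
$$g(x)=h\sum_{y\in h\mathbb Z}\chi(y)^2\varphi(x-y),\qquad\vartheta(x)=h\sum_{y\in h\mathbb Z}\varphi(x-y).$$
At most $k$ terms of $g$ are nonzero, and $\int g\ge L^3/3$. Poisson summation gives $\frac12\le\vartheta\le2$ and $|\vartheta'|\le Ce^{-1/h^2}=C/k$.

Let $Y,Y'$ be independent on $h\mathbb Z$, with weights proportional to $\varphi(x-y)$. Then
$$g=\vartheta\,\mathbb E\chi(Y)^2,\qquad g'=(\vartheta'/\vartheta)\,g+\vartheta\operatorname{Cov}(\chi(Y)^2,Y).$$
The function $\chi$ is 1-Lipschitz, and $\mathbb E(Y-Y')^4\le C$ because $h\le1$. Therefore
$$|\operatorname{Cov}(\chi(Y)^2,Y)|\le\mathbb E[\chi(Y)(Y-Y')^2]\le C\,(\mathbb E\chi(Y)^2)^{1/2}.$$
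This gives $g'^2/g\le Ck^{-2}g+C$, which we use on $|x|\le2L$. On the complement, Cauchy–Schwarz gives
$$\int_{|x|>2L}\frac{g'^2}{g}\le\Big(\int g\Big)\int_{|t|>L}t^2\varphi(t)\,dt\le3L^{-2}\int g .$$
After normalizing $g$, we obtain $J\le C(k^{-2}+L^{-2})\le C'k^{-2}\log k$.

**III.** Take $m=1$ and $F=\{1,\dots,N\}$, with the uniform prior. The first coordinate of an $M$-valued rule is an integer, so its Bayes risk is at least
$$b_N=\frac1N\int\min_{i\in\mathbb Z}\sum_{j=1}^N(i-j)^2\varphi(x-j)\,dx .$$
On the unit interval around each integer $l$ with $R<l\le N-R$, keep only the terms with $|j-l|\le R$. Letting $N\to\infty$ and then $R\to\infty$ gives
$$\liminf_N b_N\ge\int_{-1/2}^{1/2}\min_{i\in\mathbb Z}\sum_{j\in\mathbb Z}(i-j)^2\varphi(x-j)\,dx .$$
By Poisson summation, the sums $\sum_j(j-x)^p\varphi(x-j)$ for $p=0,1,2$ differ from $1,0,1$ by less than $10^{-6}$. The inner sum is thus at least $(1-2\cdot10^{-6})(1+(i-x)^2)$. Since $\int_{-1/2}^{1/2}(1+x^2)\,dx=13/12$, we have $b_N>1.08$ for large $N$.

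The free coordinates add at least $(n-1)t/(t+1)$ to the Bayes risk. Letting $t\to\infty$, every $M$-valued rule has $\inf_{z\in M}G(\mathscr S,z)\le-0.08$. ∎
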